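# Quadratic Inapproximability of the Depth of a Pair of Non-Contradictory DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem, introduced by Stein and Andres, of separating labeled Boolean data by two non-contradictory disjunctive normal forms (DNFs) of minimum total depth. Their lower bound comes from MIN-SET-COVER, whose instances of size $s$ and optimum $d$ can be solved exactly in time $s^{O(d)}$. The same time suffices for separation by a single DNF. We show that the pair problem is much harder, even approximately. Under the Exponential Time Hypothesis, there are constants $\beta,\delta>0$ such that, for all $2\le r\le\delta d$, distinguishing depth at most $d$ from depth greater than $rd$ requires a running time whose exponent is at least $r^{\beta d/r}$. Hence, depth $o(d^2)$ cannot be guaranteed in time $s^{\mathrm{poly}(d)}$. This is optimal, since depth $d^2/2$ can be guaranteed in time $s^{O(d^2)}$.

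## 1 Introduction

A classifier whose decisions are audited should give a short reason for every decision. A reason to accept and a reason to reject should never apply to the same input, including inputs not seen in training. Stein and Andres (2021) formalize the learning of such classifiers as PARTIAL-SEPARATION. Given disjoint sets $A,B\subseteq\{0,1\}^J$, one seeks simple forms of two functions $f,g$ with $f(A)=g(B)=\{1\}$ and $f+g\le1$.

Here, the forms are DNFs, and the objective is the sum of their depths. The depth of a DNF is the largest number of literals in a term. Stein and Andres reduce MIN-SET-COVER to this problem and obtain the logarithmic inapproximability also known for a single DNF. They hypothesize that pairs are easier to find than single forms, refute this for decision trees and OBDDs, and leave it unrefuted for DNFs.

We ask whether the reduction from MIN-SET-COVER captures the difficulty of the problem when short reasons exist. Let $s$ be the size of the data and $d$ the optimum. Set cover, separation by one DNF, and the other four problems that Stein and Andres prove inapproximable can all be solved exactly in time $s^{O(d)}$.

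We show that the depth of a pair of DNFs behaves differently. Under the Exponential Time Hypothesis (ETH), the exponent of $s$ in the running time depends on the guarantee as follows (Theorems 2 and 3).

| Depth guaranteed | Exponent of $s$ |
|---|---|
| $rd$, for any constant $r\ge2$ | $2^{\Theta(d)}$ |
| $d^{2-\varepsilon}$, for any constant $0<\varepsilon<1$ | at least $2^{d^\varepsilon}$ |
| $o(d^2)$ | $d^{\omega(1)}$ |
| $d^2/2$ | $O(d^2)$ |

The last row is attained by fitting a decision tree. Thus, in time $s^{\mathrm{poly}(d)}$, no algorithm improves on the guarantee of decision trees by more than a constant factor. The lower bounds hold even if the data is promised to be labeled by a total function with a pair of depth $d$, and the algorithm may return a partial function.

## 2 Related Work

The problem of fitting one DNF of depth $d$ is solved by enumerating terms (Valiant, 1984). For pairs, the closest earlier result is the reduction of Stein and Andres (2021). Combined with the parameterized inapproximability of set cover (Karthik et al., 2019), it excludes, under ETH, every ratio depending only on $d$ in time $s^{o(d)}$. It cannot give a superlinear exponent, since set cover is solvable in time $s^{O(d)}$. We know of no superlinear lower bound on the exponent for approximating the depth of a pair. Koch et al. (2023) derive lower bounds for the size of trees and DNFs, also from parameterized set cover.

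The total functions defined by shallow pairs are those of small certificate complexity. Cooper et al. (2025) study them as interpretable classifiers. Blanc et al. (2023) study the hardness of finding certificates for a given function. In our problem, the function is to be chosen.

The quadratic simulation of certificates by decision trees is classical; see Buhrman and de Wolf (2002). Balodis et al. (2021) and Pabbaraju (2026) construct partial functions with nearly quadratic and quadratic gaps between different certificate measures. Those gaps are combinatorial, whereas ours is computational.

Games with independent questions, called free games, were proved hard under ETH by Aaronson et al. (2014). The game of Section 5.1 and the use of common neighbors in its analysis are due to Dinur and Manurangsi (2018). We replace their random sets by hyperplanes and use dependent random choice (see Fox and Sudakov, 2011) to get the parameters we need. Addressed tables are familiar from Nisan and Szegedy (1994), and the decoding of covers into lists of answers from Lund and Yannakakis (1994). The main new step is the reduction from free games to pairs of DNFs in Section 5.2.

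## 3 Problem Statement

*Labeled data* $D=(J,A,B)$ consists of a finite set $J$ of features and disjoint non-empty sets $A,B\subseteq\{0,1\}^J$. Its size is $s=|J|(|A|+|B|)$. A *term* is a conjunction of literals on distinct features. A DNF $\theta$ is a set of terms, $f_\theta$ is their disjunction, and $R(\theta)$ is its depth. We write $[k]=\{1,\dots,k\}$.

**Definition 1** (Stein and Andres, 2021). A pair $(\theta,\theta')$ of DNFs is *feasible* for $D$ iff
$$f_\theta(A)=\{1\},\qquad f_{\theta'}(B)=\{1\},\qquad f_\theta+f_{\theta'}\le1\ \text{ on }\{0,1\}^J.$$
It is *total* iff $f_\theta+f_{\theta'}=1$. Its *depth* is $R(\theta)+R(\theta')$. The least depth of a feasible pair is denoted by $\mathrm{opt}(D)$.

**Definition 2.** For fixed positive integers $d$ and $r$, the problem $(d,r)$-GAP-PARTIAL-SEPARABILITY is to distinguish data that has a total feasible pair of depth at most $d$ from data with $\mathrm{opt}(D)>rd$. Its *exponent* $E(d,r)$ is the infimum of all $\xi$ such that a deterministic algorithm solves it in time $O(s^\xi)$. The hidden constant may depend arbitrarily on $d$ and $r$.

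**Remark 1.**

a) Two terms *conflict* at a feature iff they contain opposite literals on it. We have $f_\theta+f_{\theta'}\le1$ iff every term of $\theta$ conflicts with every term of $\theta'$ at some feature. Thus, feasibility can be checked in polynomial time.

b) An $r$-approximation algorithm solves the gap problem with polynomial overhead: run it for the time it needs on optima up to $d$, and check its output. This holds with or without the constraint of totality.

c) Whether one DNF of depth $d$ accepts $A$ and rejects $B$ can be decided in time $s^{O(d)}$. For each point of $A$, try all terms with at most $d$ literals. The same time suffices for pairs with at most $d$ literals or interior nodes in total, as these use at most $d$ features. For the depth of decision trees, see the proof of Theorem 3.

## 4 Preliminaries

### 4.1 Exponential Time Hypothesis

ETH asserts that, for some $\gamma>0$, satisfiability of 3-CNFs with $n$ clauses cannot be decided in time $O(2^{\gamma n})$ (Impagliazzo et al., 2001). We use the following form of the parameterized PCP theorem.

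**Theorem 1** (Guruswami et al., 2025, Theorems 1.8 and 4.2). *There are constants $\alpha\in\mathbb N$ and $\varepsilon_0>0$ such that the following holds for every $\eta>0$ and every sufficiently large fixed $\nu$. A 3-CNF with $n$ clauses, $n$ sufficiently large, can be mapped in time $\mathrm{poly}(2^{n/\nu^{1-\eta}})$ to a list $\Phi$ of at most $\nu^{1+\eta}$ constraints, each on at most $\alpha$ variables over an alphabet $\Gamma$ of size at most $2^{n/\nu^{1-\eta}}$, such that:*

1. *If the 3-CNF is satisfiable, so is $\Phi$.*
2. *Otherwise, every assignment violates at least an $\varepsilon_0$ fraction of $\Phi$.*

There is one constraint for each outcome of the verifier's coins. By adding unused coins, we may assume that the number of constraints is a power of two and at least $\nu$.

### 4.2 Free Games

**Definition 3.** A *game* consists of finite sets $W$ of questions and $Y$ of answers, and a symmetric relation $\sim$ on $W\times Y$. A *solution* is a map $\lambda\colon W\to Y$ such that $(w,\lambda(w))\sim(w',\lambda(w'))$ for all $w,w'\in W$.

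The game is *$\ell$-resistant* iff, for all maps $P,P'$ from questions to sets of at most $\ell$ answers, and for independent uniform $w,w'\in W$,
$$\Pr\big[\exists y\in P(w)\ \exists y'\in P'(w')\colon (w,y)\sim(w',y')\big]\le\tfrac1{10}.$$

### 4.3 Disjunctive Normal Forms

The next two lemmas serve only to show that our lower bound is tight. The first is the classical simulation of certificates. The second is a set-pair argument in the manner of Tuza (1985).

**Lemma 1.** *If $f_\theta+f_{\theta'}\le1$, some decision tree of depth at most $R(\theta)R(\theta')$ outputs $1$ on $f_\theta^{-1}(1)$ and $0$ on $f_{\theta'}^{-1}(1)$.*

*Proof.* If one DNF has no terms, a leaf suffices. Otherwise, query the features of one term of $\theta$, restrict both DNFs by the answers, and repeat. Every term of $\theta'$ contains a queried feature, so it is falsified or loses a literal. After at most $R(\theta')$ rounds, $\theta'$ has no terms or contains the empty term. In the latter case, $\theta$ has no terms. ∎

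**Lemma 2.** *If $\mathrm{opt}(D)\le d$, some feasible pair of depth at most $d$ uses at most $d2^d$ features.*

*Proof.* Among the feasible pairs of depth at most $d$, choose $(\theta,\theta')$ with a smallest set $J'$ of features. Deleting all literals on a feature $j\in J'$ must create a contradiction. Hence, there are $\sigma_j\in\theta$ and $\tau_j\in\theta'$ that conflict only at $j$. The points that satisfy all their other literals form a subcube $X_j$ of density at least $2^{-d}$.

If $X_i\cap X_j\neq\emptyset$, then $\sigma_i$ and $\tau_j$ can conflict only at $i$ or $j$. So $j$ occurs in $\sigma_i$, or $i$ occurs in $\tau_j$. If a point lies in $m$ of the subcubes, counting ordered pairs $(i,j)$ gives $m^2\le md$. Therefore, $|J'|2^{-d}\le d$. ∎

## 5 Hardness

### 5.1 Free Games

In this section, we turn constraints into a game. The number of questions, the resistance, and the factor by which answers are shorter than full assignments are all polynomially related.

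**Lemma 3.** *Let $q$ be a power of two. Let $\Phi$ consist of $m$ constraints of arity at most $\alpha$ over $\Gamma$, where $q^{15}$ divides $m$. There is a game with the following properties:*

1. *$|W|=q^{14}$ and $|Y|=|\Gamma|^{\alpha m/q}$, and $\sim$ can be evaluated in time polynomial in the size of $\Phi$.*
2. *If $\Phi$ is satisfiable, the game has a solution.*
3. *If every assignment violates more than a $2/q$ fraction of $\Phi$, the game is $\ell$-resistant whenever $10\ell^2\le q$.*

*Proof.* Distribute the constraints evenly over the points of $\mathbb F_q^{15}$. For $w\in W=\mathbb F_q^{14}$, let $\Phi_w$ consist of the $m/q$ constraints on the hyperplane $\{(x,\langle w,x\rangle):x\in\mathbb F_q^{14}\}$. We read an answer $y\in Y=\Gamma^{\alpha m/q}$ to $w$ as an assignment to the variables of $\Phi_w$, ignoring surplus coordinates. Let $(w,y)\sim(w',y')$ iff $y$ satisfies $\Phi_w$, $y'$ satisfies $\Phi_{w'}$, and they agree on their common variables.

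(1) holds by construction. (2) follows by restricting a satisfying assignment.

(3) For a uniformly random constraint, the events of belonging to $\Phi_w$ have probability $1/q$ and are pairwise independent. By Chebyshev's inequality, for every non-empty $W'\subseteq W$,
$$\text{at most a } q/|W'| \text{ fraction of }\Phi\text{ lies outside }\textstyle\bigcup_{w\in W'}\Phi_w. \tag{1}$$

Suppose that $P,P'$ violate resistance. Choose one answer at random from each list, and an arbitrary answer for an empty list. For some outcome $(y_w),(y'_{w'})$, the bipartite graph of pairs $(w,w')$ with $(w,y_w)\sim(w',y'_{w'})$ has density at least $1/(10\ell^2)\ge1/q$.

Call a pair of distinct left vertices *thin* iff it has fewer than $q^6$ common neighbors. Consider the common neighborhood of two independent uniform right vertices. By convexity, its expected size is at least $|W|/q^2=q^{12}$. The expected number of thin pairs in it is at most
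$$\binom{|W|}2\Big(\frac{q^6}{|W|}\Big)^2\le\frac{q^{12}}2.$$
For some outcome, deleting one vertex of each thin pair leaves at least $q^{12}/2$ vertices. Let $W_0$ consist of $q^2$ of them. Every $w\in W_0$ has a neighbor, so $y_w$ satisfies $\Phi_w$.

Let $w_1,w_2\in W_0$ be distinct. A variable to which $y_{w_1}$ and $y_{w_2}$ give different values cannot occur in $\Phi_{w'}$ for any common neighbor $w'$. By (1), at most a $q^{-5}$ fraction of the constraints contain such a variable. Over all pairs in $W_0$, this fraction is at most $1/q$. Again by (1), at most a $1/q$ fraction of the constraints lie in no $\Phi_w$ with $w\in W_0$.

Give each variable a value it receives from some $y_w$ with $w\in W_0$, if there is one. This satisfies all constraints outside the two exceptional sets. So it violates at most a $2/q$ fraction of $\Phi$, a contradiction. ∎

### 5.2 Disjunctive Normal Forms

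In this section, we turn a game into data. A point consists of $k$ cells. Each cell holds a question, stored in one of $p$ slots, and a table indexed by answers. A solution of the game says which table entry to read for which question, and this gives a pair of depth $O(p)$. If the game is resistant, the entry cannot be chosen from the question of its own cell alone. We show that non-contradictoriness then forces depth $\Omega(kp)$.

**Definition 4.** Let $k,c,\ell$ be positive integers and $p=kc$. Consider a game with $|W|\le\binom pc$ and $|Y|>\ell$. Fix distinct $c$-element sets $M_w\subseteq[p]$ for $w\in W$.

Each *cell* $i\in[k]$ has $p$ *slots*. Each slot consists of $p+1$ features: one *flag*, and $p$ *bits* indexed by $[p]$. In addition, there is a set $F=[k]\times Y$ of *table features*.

An *address* is a pair $(t,w)\in[p]\times W$, and $t$ is called its slot. Let $U$ be the set of $k$-tuples $u$ of addresses $u_i=(t_i,w_i)$. For $u\in U$ and $L\subseteq F$, we define two points:

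- In $a(u)$, for each cell $i$, the flag of slot $t_i$ and the bits $M_{w_i}$ of this slot are $1$. All other features are $0$.
- The point $b(u,L)$ agrees with $a(u)$ on all slots. It is $0$ on $L$ and $1$ on $F\setminus L$.

We say that $L$ *solves* $u$ iff there are $(1,y_1),\dots,(k,y_k)\in L$ with $(w_i,y_i)\sim(w_j,y_j)$ for all $i,j\in[k]$. The *table data* $D$ is given by
$$A=\{a(u):u\in U\},\qquad B=\{b(u,L):u\in U,\ |L|\le\ell,\ L\text{ does not solve }u\}.$$

These sets are disjoint because $|F|>\ell$. The set $B$ is non-empty because $\emptyset$ solves no $u$.

**Lemma 4.** *If the game has a solution, the table data has a total feasible pair of depth at most $6p$.*

*Proof.* Let $\lambda$ be a solution. For a cell $i$ and any point $x$, let $h_i(x)=0$ in the following cases, and $h_i(x)=1$ otherwise:

- (i) No flag of the cell is set.
- (ii) Exactly one flag is set, and fewer than $c$ bits of its slot are set.
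- (iii) Exactly one flag is set, the set bits of its slot form some $M_w$, and $x_{(i,\lambda(w))}=1$.

Each case is certified by at most $2p+1$ literals: all flags, the bits of one slot, and one table feature.

If $h_i(x)=1$, then $x$ satisfies one of the following sets of at most $c+2$ literals:

- two set flags;
- a set flag and $c+1$ set bits of its slot;
- a set flag and $c$ set bits of its slot, together with $x_{(i,\lambda(w))}=0$ if these bits form some $M_w$.

Each of these sets excludes (i)–(iii) at every point that satisfies it.

Hence, $h=\bigwedge_ih_i$ has a DNF of depth at most $k(c+2)$, and $1-h$ has a DNF of depth at most $2p+1$. The sum is $3p+2k+1\le6p$.

We have $h(a(u))=1$ for all $u$. If $L$ does not solve $u$, some $(i,\lambda(w_i))$ lies outside $L$, so $h(b(u,L))=0$ by (iii). ∎

**Lemma 5.** *Let $k\ge8$, and let $K$ be an integer with $128\le K\le kp/1000$ and $\ell\ge2kK^3$. If the game is $\ell$-resistant, the table data has $\mathrm{opt}(D)>K$.*

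*Proof.* Suppose that $(\theta,\theta')$ is feasible and has depth at most $K$. For every $u\in U$, fix a term $\sigma_u\in\theta$ satisfied by $a(u)$. Let $S_u$ be the set of table features in $\sigma_u$. Put
$$\Lambda=\min\{k,\log_2K\}\ge7,\qquad \mu=126\Lambda/k.$$

*Step 1: A random pair of tuples.* Independently for each cell $i$, draw $N_i$ from the Poisson distribution with mean $\mu$. Then draw $N_i+1$ independent uniform addresses $v_{i,0},\dots,v_{i,N_i}$, called *candidates*. Let $\omega$ denote all these draws. Next, draw independent uniform indices $\iota_i,\iota'_i\in\{0,\dots,N_i\}$ and put
$$u_i=v_{i,\iota_i},\qquad u'_i=v_{i,\iota'_i},\qquad Z=\{i:\iota_i\ne\iota'_i\}.$$

The tuple $u$ is uniform in $U$ and independent of $Z$. Given $u$ and $Z$, the tuple $u'$ arises from $u$ by redrawing the addresses in $Z$ uniformly and independently. Each cell lies outside $Z$ independently, with probability
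$$\kappa=\mathbb E\frac1{N_i+1}=\frac{1-e^{-\mu}}\mu\le\frac1{1+\mu/2}\le64^{-\Lambda/k}. \tag{2}$$
The first inequality is equivalent to $\tanh(\mu/2)\le\mu/2$. The second holds because $64^x\le1+63x$ for $x\in[0,1]$.

*Step 2: Lists.* For $j\in[k]$ and $z\in F$, let
$$\pi_j(u,z)=\Pr[z\in S_{u'}\mid u,\ j\in Z],\qquad L_j(u)=\Big\{z\in F:\pi_j(u,z)\ge\frac1{kK^2}\Big\}.$$
By Step 1, $L_j(u)$ does not depend on $u_j$. Since $\sum_z\pi_j(u,z)\le K$, we have $|L_j(u)|\le kK^3$.

Let $L(u)$ consist of the table features that lie in $L_j(u)$ for more than $2k/3$ indices $j$. Then $|L(u)|\le\frac32kK^3\le\ell$. Call $u$ *open* iff $L(u)$ does not solve $u$.

*Step 3: At least half of all tuples are open.* Call an ordered pair $(i,j)$ of distinct cells *won* at $u$ iff there are $(i,y)\in L_j(u)$ and $(j,y')\in L_i(u)$ with $(w_i,y)\sim(w_j,y')$.

Fix everything in $u$ except $w_i$ and $w_j$. Then $L_j(u)$ is a function of $w_i$ alone, and $L_i(u)$ is a function of $w_j$ alone. By resistance, $(i,j)$ is won with probability at most $1/10$. So the expected number of won pairs is at most $k^2/10$.

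Now suppose that $L(u)$ solves $u$ by $y_1,\dots,y_k$. Fewer than $k^2/3$ ordered pairs $(i,j)$ have $(i,y_i)\notin L_j(u)$. Discard these pairs, their reverses, and the pairs with $i=j$. At least $k^2/3-k\ge k^2/5$ pairs remain, and all of them are won. By Markov's inequality,
$$\Pr[u\text{ is open}]\ge\tfrac12. \tag{3}$$

For every open $u$, the point $b(u,L(u))$ lies in $B$. Fix a term $\tau_u\in\theta'$ that it satisfies. Let $T_u$ be the set of table features of $\tau_u$ outside $L(u)$. Let $C$ be the event that $u$ is open and $T_u\cap S_{u'}\ne\emptyset$. We bound $\Pr[C]$ from both sides.

*Step 4: Lower bound.* A term *touches* a slot iff it contains a feature of that slot. Let $G$ be the event that $u$ is open and that, in every cell $i$, no candidate with an index other than $\iota_i$ has a slot touched by $\sigma_u$ or $\tau_u$. Define $G'$ in the same way from $u'$ and $\iota'$.

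Fix an open $u$. Let $n_i$ be the number of slots of cell $i$ touched by $\sigma_u$ or $\tau_u$, so that $\sum_in_i\le K$. Given $u$, the numbers $N_i$ are still independent and Poisson, and the other candidates are still independent and uniform. Hence,
$$\Pr[G\mid u]=\prod_i\mathbb E\Big[\big(1-\tfrac{n_i}p\big)^{N_i}\Big]=\prod_ie^{-\mu n_i/p}\ge e^{-\mu K/p}\ge e^{-0.126\Lambda}.$$
Given $\omega$, the events $G$ and $G'$ are independent and equally likely. By the Cauchy–Schwarz inequality and (3),
$$\Pr[G\cap G']=\mathbb E\big[\Pr[G\mid\omega]^2\big]\ge\Pr[G]^2\ge\tfrac14e^{-0.252\Lambda}\ge\tfrac14\,2^{-\Lambda/2}.$$

Suppose that $G$ and $G'$ occur. The terms $\tau_u$ and $\sigma_{u'}$ conflict at some feature, and the points $b(u,L(u))$ and $a(u')$ differ there.

Assume that this feature lies in a slot of a cell $i$. Then $u_i\ne u'_i$, so $\iota_i\neq\iota'_i$. The slot is $t_i$ or $t'_i$, since both points vanish on all other slots of the cell. But $\tau_u$ does not touch $t'_i$, by $G$, and $\sigma_{u'}$ does not touch $t_i$, by $G'$.

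So the conflict is at a table feature. There, $a(u')$ is $0$, so $b(u,L(u))$ is $1$. The feature thus lies in $T_u\cap S_{u'}$, and
$$\Pr[C]\ge\tfrac14\,2^{-\Lambda/2}. \tag{4}$$

*Step 5: Upper bound.* Fix an open $u$. For $z\in T_u$, let $I_z=\{j:z\notin L_j(u)\}$. Since $z\notin L(u)$, we have $|I_z|\ge k/3$. There are at most $\min\{K,2^k\}=2^\Lambda$ distinct sets $I_z$. By (2), the probability that $Z$ is disjoint from one of them is at most
$$2^\Lambda\kappa^{k/3}\le2^{-\Lambda}.$$

If $Z$ meets all of them and $C$ occurs, there are $z\in T_u$ and $j\in I_z$ with $j\in Z$ and $z\in S_{u'}$. This has probability at most
$$\sum_{z\in T_u}\sum_{j\in I_z}\pi_j(u,z)\le\frac{Kk}{kK^2}=\frac1K\le2^{-\Lambda}.$$

Hence, $\Pr[C]\le2^{1-\Lambda}$. Together with (4), this gives $2^{\Lambda/2}\le8$, which contradicts $\Lambda\ge7$. ∎

## 6 Hardness of Approximation

### 6.1 Lower Bound

We now compose the two reductions. The number of cells determines the gap, and the depth available per cell determines the number of questions. We do not optimize constants.

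**Theorem 2.** *Assume ETH. There are constants $\beta,\delta>0$ such that, for all integers $d,r$ with $2\le r\le\delta d$,*
$$E(d,r)\ge r^{\beta d/r}.$$

*Proof.* Let $\beta=10^{-7}$ and $H=r^{d/r}$. With $x=d/r$, we have $\log_2d\le(1+\log_2x)\log_2r$. Therefore,
$$H\ge d^{\,x/(1+\log_2x)}. \tag{5}$$
Since $x\ge1/\delta$ and $d\ge 2$, a sufficiently small $\delta$ makes $H$ exceed any prescribed constant and any prescribed power of $d$, simultaneously for all admissible $d,r$.

*Parameters.* Put
$$k=12000\,r,\qquad c=\lfloor d/(6k)\rfloor,\qquad p=kc,\qquad K=rd,\qquad\ell=2kK^3.$$
For $\delta\le1/72000$, we have $c\ge1$ and $d/12\le p\le d/6$. Hence, $128\le K\le kp/1000$ and $\ell\le d^7$.

Let $q$ be the largest power of two with $q^{14}\le k^c$. Then $q^{14}\le\binom pc$. As $c\ge d/(144000\,r)$, we also have $q\ge\frac12H^{1/2016000}$. By (5), for small $\delta$,
$$\ell\le H^\beta\le q^{1/3}, \tag{6}$$
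and $q$ exceeds any prescribed constant. In particular, we may assume that $10\ell^2\le q$, that $2/q<\varepsilon_0$, and that Theorem 1 applies with $\eta=1/300$ and $\nu=q^{15}$. All these parameters depend only on $d$ and $r$.

*Reduction.* Given a 3-CNF with $n$ clauses, apply Theorem 1. The number of constraints is a power of two and at least $q^{15}$, so Lemma 3 applies. It gives a game with
$$\log_2|Y|\le\alpha\cdot\frac{\nu^{1+\eta}}q\cdot\frac n{\nu^{1-\eta}}=\alpha nq^{-9/10}. \tag{7}$$
If necessary, add answers related to nothing until $|Y|>\ell$. For large $n$, this preserves (7). Construct the table data $D$.

If the 3-CNF is satisfiable, $D$ has a total feasible pair of depth at most $6p\le d$, by Lemmas 3 and 4. Otherwise, $\mathrm{opt}(D)>K=rd$, by Lemmas 3 and 5.

*Running time.* The size of $U$ does not depend on $n$. There are $O(|Y|)$ features and $O(|Y|^\ell)$ sets $L$, so $s=O(|Y|^{\ell+1})$. Whether $L$ solves $u$ is decided by a number of evaluations of $\sim$ that does not depend on $n$.

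Suppose that $E(d,r)<H^\beta$. By (6) and (7), we can construct $D$ and solve the gap problem on it in time
$$O\big(2^{\alpha'nq^{2/3-9/10}}\big)=O\big(2^{\alpha'nq^{-7/30}}\big),$$
where $\alpha'$ is an absolute constant. For small $\delta$, we have $\alpha'q^{-7/30}<\gamma$. This contradicts ETH. ∎

**Remark 2.** The gap is caused by non-contradictoriness alone. Within the same time bound, the reduction can test whether $F$ solves every $u$. If not, the game has no solution, and the 3-CNF can be rejected.

Otherwise, choose for each $u$ answers $y_1,\dots,y_k$ that solve it. Form the term that requires the set flags and bits of $a(u)$, and requires $0$ at each $(i,y_i)$. These terms accept $A$ and reject $B$. The disjunction of all table features accepts $B$ and rejects $A$. The two depths sum to $k(c+2)+1\le d$. Thus, Theorem 2 holds even if the input includes two DNFs of total depth at most $d$ that classify all labeled points correctly.

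### 6.2 Tightness

We now show that the range of ratios in Theorem 2 is optimal up to a constant factor. For constant ratios, so is the logarithm of the exponent.

**Theorem 3.** *A total feasible pair of depth at most $\mathrm{opt}(D)^2/2$ can be found in time $s^{O(\mathrm{opt}(D)^2)}$, and $E(d,r)=O(d^2)$ for $r\ge d/2$. Under ETH, as $d\to\infty$:*

1. *If $2\le r=o(d)$, then $E(d,r)=d^{\omega(1)}$.*
2. *If $r=\lceil d^{1-\varepsilon}\rceil$ for a constant $0<\varepsilon<1$, then $E(d,r)\ge2^{\Omega(d^\varepsilon\log d)}$.*
3. *If $r\ge2$ is constant, then $E(d,r)=2^{\Theta(d)}$.*

*Proof.* A decision tree of depth at most $\Delta$ that separates $A$ from $B$ can be found, if one exists, in time $s^{O(\Delta)}$. Try every feature at the root and recurse independently on the two parts of the data. The paths to the $1$-leaves and to the $0$-leaves form a total feasible pair of depth at most $2\Delta$.

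Try $\Delta=1,2,\dots$ in turn. By Lemma 1, the search succeeds for some $\Delta\le\mathrm{opt}(D)^2/4$. For the gap problem with $r\ge d/2$, accept iff it succeeds for some $\Delta\le d^2/4$.

Item 1 follows from Theorem 2 and (5), since $d/r\to\infty$. Item 2 and the lower bound in item 3 follow by substitution in Theorem 2. For the upper bound in item 3, enumerate all sets of at most $d2^d$ features, as Lemma 2 permits. On each set, the number of pairs of DNFs depends only on $d$. ∎

## 7 Conclusion

We asked whether MIN-SET-COVER captures the difficulty of finding a shallow pair of non-contradictory DNFs. Under ETH, it does not. In time $s^{\mathrm{poly}(d)}$, a single DNF of optimal depth $d$ can be found exactly, while the best depth that can be guaranteed for a pair is quadratic in $d$. In this sense, the hypothesis of Stein and Andres fails for DNFs, and the pair problem is strictly harder. The same threshold holds for fitting total functions of small certificate complexity.

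Our ratios are functions of the optimum. In our instances, $\ln(|A|+|B|)$ is much larger than $d^2$, so we do not improve the known bound as a function of the number of labeled points. For ratios that are neither constant nor linear in $d$, it remains open whether the exponent $r^{\Theta(d/r)}$ can be attained.
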